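# Adaption on the Average: A Proof by Slicing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the theorem of Traub, Wasilkowski and Woźniakowski that adaption does not help on the average. The setting is theirs: a linear problem on a finite dimensional space, a fixed number of linear functionals, weighted mean square error, and a density depending only on a Euclidean norm. The proof applies Tonelli's theorem once for each functional. We also derive their optimal algorithm and optimal information for the worst and average cases.

## 1. Introduction

Traub, Wasilkowski and Woźniakowski [82], cited below as TWW, compared worst case and average case approximation of a linear operator on a finite dimensional space. They found that one algorithm and one choice of information are optimal in both models, even when the information may be chosen adaptively. The difficult part is the average case lower bound for adaptive information, their Theorem 5.1. The purpose of this paper is to simplify its proof.

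We recall the earlier approaches. TWW construct a basis that varies with the data, make a nonlinear change of variables, and compute its Jacobian. This requires the functionals to be differentiable in the data almost everywhere. Wasilkowski and Woźniakowski [84] extend the result to Hilbert spaces by developing a theory of orthogonally invariant measures. For Gaussian measures, the standard proof identifies the conditional measure given adaptive data; see Wasilkowski [86] and Traub, Wasilkowski and Woźniakowski [88]. The Gaussian result does not contain the theorem of TWW, whose measures include the uniform measure on an ellipsoid, which is not even a mixture of Gaussians. Closest in purpose to this paper is the short proof of Li and Ylvisaker [89] for elliptically contoured distributions. I know that note only from its abstract, so I cannot compare the two arguments step by step or exclude an overlap.

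The present proof never determines the distribution of the data, or of the unknown element given the data. It uses no conditional measures, no orthonormalization of the functionals, no nonlinear change of variables, and no structure theorem for the measure. We check the desired inequality on each set of indistinguishable elements and then integrate it, one variable at a time.

The following results of TWW are proved, for $n$ linear functionals on a space of dimension $m>n$, with error weight and density depending only on a Euclidean norm.

1. For nonadaptive information, the spline algorithm minimizes both the worst and the average error.
2. One nonadaptive information operator minimizes both radii.
3. No adaptive information operator does better. Moreover, the average radius of an adaptive operator is at least that of a nonadaptive operator made of its own functionals, provided a certain infimum is attained, as TWW assume.

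We need no regularity of the functionals in the data. A supplement shows that the attainment assumption can be replaced by finiteness of a weighted second moment.

The idea is already visible in three dimensions.

**Example 1.1**

Let $f$ be uniform in a ball of $\mathbb R^3$ centered at zero, and approximate $Sf$ from two adaptive functionals. The first cuts the ball into parallel discs. The second cuts each disc into parallel chords, whose direction $u$ may change from disc to disc. On a chord, the integrated squared error is at least $\|Su\|^2$ times the second moment of the chord about its midpoint. These moments add up to the second moment of the disc in the direction $u$. But a disc has the same second moment in all of its directions. We may therefore use one direction for all the discs, and their moments then add up to that of the ball. □

Several ingredients are borrowed. The reflection identity (2.1) is used by TWW. The worst case argument with zero data goes back to Bakhvalov [71] and Gal and Micchelli [80]. The trace inequality of Section 4 is due to Fan [49]. Induction over queries under rotational symmetry is familiar as a way of proving that two distributions agree; see Sun, Woodruff, Yang and Zhang [19, Lemma 4]. The simplification here is to run the induction on the error bound itself, by means of the directional moment (3.1).

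Sections 2 and 3 define the two models and treat optimal algorithms. Section 4 treats optimal information. Section 5 proves the main theorem, whose lower bound uses only (2.1), (3.1) and Lemma 3.1. Section 6 shows that the moment assumption in the supplement cannot be dropped.

## 2. Worst Case Model: The Spline Algorithm

Let $F_1$ be a real linear space of dimension $m$, let $F_2$ be a real Hilbert space, and let $S:F_1\to F_2$ be linear. Let $T$ be a one-to-one linear map of $F_1$ into a Hilbert space. We make $F_1$ Euclidean by setting
$$(f,g)=(Tf,Tg),\qquad |f|=\|Tf\|.$$
Orthogonality, adjoints and volumes in $F_1$ refer to this inner product. Fix an error weight $\rho:[0,\infty)\to[0,\infty)$. Throughout, $0\cdot\infty=0$.

*Nonadaptive information* of cardinality $n<m$ is a map $N(f)=[L_1(f),\dots,L_n(f)]$ with linearly independent linear functionals $L_i$. An *algorithm* is any map $\phi:\mathbb R^n\to F_2$. Its worst case error and the *radius* of $N$ are
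$$e(\phi,N)=\sup_{f\in F_1}\|Sf-\phi(N(f))\|\,\rho(|f|),\qquad r(N)=\inf_\phi e(\phi,N).$$

We always write an affine subspace of $F_1$ as $A=\sigma+V$, where $V$ is a linear subspace and $\sigma\perp V$. For $h\in V$ and $x\in F_2$ we have $|\sigma+h|=|\sigma-h|$, and the parallelogram law gives
$$\tfrac12\|S(\sigma+h)-x\|^2+\tfrac12\|S(\sigma-h)-x\|^2=\|Sh\|^2+\|S\sigma-x\|^2. \tag{2.1}$$
The *spline algorithm* is $\phi^s(y)=S\sigma$, where $N^{-1}(y)=\sigma+\ker N$.

**Theorem 2.1**

Let $N$ be nonadaptive and $V=\ker N$. Then
$$e(\phi^s,N)=r(N)=\|S|_V\|\,\sup_{t\ge0}t\rho(t).$$

**Proof**

At $f=\sigma+h$ the spline algorithm has error $\|Sh\|\rho(|f|)\le\|S|_V\|\,|f|\rho(|f|)$.

Conversely, any algorithm returns $\phi(0)$ on all of $V$. By (2.1) with $\sigma=0$, its error at one of $\pm h\in V$ is at least $\|Sh\|\rho(|h|)$. Put $h=tu$, where $u\in V$ is a unit vector with $\|Su\|=\|S|_V\|$, and take the supremum over $t\ge0$. □

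## 3. Average Case Model: The Spline Algorithm

Let $\mu(df)=w(|f|)\,df$ be a probability measure on $F_1$. (Our volume differs from that of TWW by a constant factor, which is absorbed in $w$.) We take $w$ and $\rho$ to be Borel functions and put $W=\rho^2w$. The *average error* and *average radius* are given by
$$e^{avg}(\phi,N)^2=\int_{F_1}\|Sf-\phi(N(f))\|^2\,W(|f|)\,df,\qquad r^{avg}(N)=\inf_\phi e^{avg}(\phi,N).$$
As in TWW, we admit every algorithm for which the integrand is Lebesgue measurable. All integrands below are nonnegative, and integrals may be infinite. An integral over an affine subspace is taken with respect to Euclidean volume in that subspace.

Let $A=\sigma+V$ have positive dimension. For a unit vector $u\in V$, define
$$\gamma(A)=\int_A (f,u)^2\,W(|f|)\,df=\int_V (h,u)^2\,W\Big(\sqrt{|\sigma|^2+|h|^2}\Big)\,dh. \tag{3.1}$$
Orthogonal maps of $V$ preserve $|h|$ and $dh$. Hence **$\gamma(A)$ does not depend on the choice of $u$**. In particular, averaging over an orthonormal basis of $F_1$ gives
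$$\gamma(F_1)=\frac1m\int_{F_1}|f|^2\rho^2(|f|)\,\mu(df).$$

Let $\tau(V)$ be the trace of the quadratic form $\|Sh\|^2$ on $V$. Thus $\tau(V)=\sum_j\|Su_j\|^2$ for every orthonormal basis $(u_j)$ of $V$.

**Lemma 3.1**

For $A=\sigma+V$ of positive dimension and $x\in F_2$,
$$\int_A\|Sf-x\|^2\,W(|f|)\,df=\tau(V)\,\gamma(A)+\int_A\|S\sigma-x\|^2\,W(|f|)\,df.$$

**Proof**

Write the left side once with $f=\sigma+h$ and once with $f=\sigma-h$, and average. By (2.1) we obtain the last term plus $\int_V\|Sh\|^2W(|\sigma+h|)\,dh$. In an orthonormal basis of $V$ that diagonalizes the form, $\|Sh\|^2=\sum_j\|Su_j\|^2(h,u_j)^2$. By (3.1), the $j$th summand contributes $\|Su_j\|^2\gamma(A)$. □

**Theorem 3.1**

For nonadaptive $N$,
$$e^{avg}(\phi^s,N)^2=r^{avg}(N)^2=\tau(\ker N)\,\gamma(F_1).$$
If this number is finite, the optimal algorithm is unique in the sense that every optimal $\phi$ satisfies $\|\phi(N(f))-\phi^s(N(f))\|\,\rho(|f|)=0$ for $\mu$-almost all $f$.

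**Proof**

Let $V=\ker N$. Apply Lemma 3.1 with $x=\phi(N(\sigma))$ and integrate over $\sigma\in V^\perp$, using one fixed $u\in V$ in (3.1). This gives
$$e^{avg}(\phi,N)^2=\tau(V)\,\gamma(F_1)+\int_{F_1}\|\phi^s(N(f))-\phi(N(f))\|^2\,W(|f|)\,df,$$
where the last integrand is measurable by (2.1). Both assertions follow. □

## 4. Optimal Information

Let $z_1,\dots,z_m$ be orthonormal eigenvectors of $S^*S$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_m\ge0$. These are also the eigenvalues of the operator $(ST^{-1})^*ST^{-1}$ used by TWW. Define
$$N^{opt}(f)=[(f,z_1),\dots,(f,z_n)].$$

**Theorem 4.1**

Among nonadaptive information operators of cardinality $n$, the operator $N^{opt}$ minimizes both radii, and
$$r(N^{opt})=\sqrt{\lambda_{n+1}}\;\sup_{t\ge0}t\rho(t),\qquad r^{avg}(N^{opt})^2=\gamma(F_1)\sum_{i>n}\lambda_i.$$

**Proof**

By Theorems 2.1 and 3.1 it suffices to show that every subspace $V$ of dimension $m-n$ satisfies
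$$\|S|_V\|^2\ge\lambda_{n+1},\qquad \tau(V)\ge\sum_{i>n}\lambda_i, \tag{4.1}$$
since both are equalities for $V=\ker N^{opt}$.

The first inequality holds because $V$ contains a unit vector in the span of $z_1,\dots,z_{n+1}$. For the second, let $p_i\in[0,1]$ be the squared length of the projection of $z_i$ onto $V$. Then $\sum_ip_i=m-n$ and $\tau(V)=\sum_i\lambda_ip_i$. Hence
$$\tau(V)-\sum_{i>n}\lambda_i=\sum_{i\le n}(\lambda_i-\lambda_{n+1})\,p_i+\sum_{i>n}(\lambda_{n+1}-\lambda_i)(1-p_i)\ge0.\qquad\square$$

## 5. Adaptive Information

*Adaptive information* of cardinality $n<m$ is a map $N(f)=[y_1,\dots,y_n]$ computed by
$$y_i=L_i(f;y_1,\dots,y_{i-1}),\qquad i=1,\dots,n,$$
where $L_i$ is linear in $f$ and depends arbitrarily on the earlier data. Errors and radii are defined as before. Fixing $y\in\mathbb R^n$ gives the nonadaptive information
$$N_y(f)=[L_1(f),\,L_2(f;y_1),\,\dots,\,L_n(f;y_1,\dots,y_{n-1})].$$
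As in TWW, the functionals in each $N_y$ are taken to be linearly independent.

We can now prove the main theorem. Its second assertion is Theorem 5.1 of TWW, without their differentiability assumption.

**Theorem 5.1**

Let $N$ be adaptive and let $q=\inf_y\tau(\ker N_y)$. Then
$$r^{avg}(N)^2\ge q\,\gamma(F_1).$$
In particular, if the infimum is attained at $y^*$, then $r^{avg}(N)\ge r^{avg}(N_{y^*})$.

**Proof**

Fix an algorithm $\phi$ and put $g(f)=\|Sf-\phi(N(f))\|^2\,W(|f|)$. A *cell of level $k$* is the set of all $f$ whose first $k$ data have given values $y_1,\dots,y_k$. It is defined by $k$ independent linear equations, so it is an affine subspace of dimension $m-k\ge1$. We show by downward induction on $k$ that
$$\int_A g\,df\ \ge\ q\,\gamma(A) \tag{5.1}$$
for every cell $A$ on which $g$ is measurable.

A cell of level $n$ is a translate of some $\ker N_y$, and $\phi(N(f))$ is constant on it. So (5.1) follows from Lemma 3.1.

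Let $A$ have level $k<n$. The next functional is the same for all $f\in A$, so it cuts $A$ into *parallel* cells of level $k+1$. Label them $A_t$ by their signed distance $t$ from one of them, and choose a unit vector $u$ parallel to them all. This one vector serves in (3.1) for $A$ and for every $A_t$. By Tonelli's theorem, $g$ is measurable on almost every $A_t$, and the induction hypothesis gives
$$\int_A g\,df=\int_{\mathbb R}\int_{A_t}g\,df\,dt\ \ge\ q\int_{\mathbb R}\int_{A_t}(f,u)^2\,W(|f|)\,df\,dt=q\,\gamma(A).$$

At level zero, (5.1) reads $e^{avg}(\phi,N)^2\ge q\,\gamma(F_1)$. This proves the first assertion. The second follows because $r^{avg}(N_{y^*})^2=q\,\gamma(F_1)$ by Theorem 3.1. □

**Corollary 5.1**

Among all algorithms using adaptive information of cardinality $n$, the spline algorithm using $N^{opt}$ has the least worst case error and the least average error.

**Proof**

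For the average case, combine Theorem 5.1 with (4.1). For the worst case, observe that $N$ vanishes on $\ker N_0$, where $N_0$ is $N_y$ at $y=0$. The lower bound in the proof of Theorem 2.1 therefore applies with $V=\ker N_0$ and gives $r(N)\ge r(N_0)\ge r(N^{opt})$. □

This completes the proof of the three results listed in the Introduction. The following supplement comes from a strict form of the same induction.

**Theorem 5.2**

Suppose $\gamma(F_1)<\infty$. For every adaptive $N$ there is a $y$ with $r^{avg}(N_y)\le r^{avg}(N)$, whether or not the infimum $q$ is attained.

**Proof**

We may assume $\gamma(F_1)>0$ and $r^{avg}(N)<\infty$, since otherwise any $y$ will do. Put $s=r^{avg}(N)^2/\gamma(F_1)$, and suppose to the contrary that $\tau(\ker N_y)>s$ for all $y$. Take algorithms whose average errors tend to $r^{avg}(N)$, with integrands $g_1,g_2,\dots$. For each cell $A$ on which all $g_j$ are measurable, put
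$$E(A)=\liminf_{j\to\infty}\int_Ag_j\,df.$$

We claim that $E(A)>s\,\gamma(A)$ whenever $0<\gamma(A)<\infty$. At level $n$ this follows from Lemma 3.1. At a lower level, $\gamma(A)=\int\gamma(A_t)\,dt$ shows that $\gamma(A_t)$ is finite almost everywhere and positive on a set of positive measure. By induction, $E(A_t)\ge s\,\gamma(A_t)$ almost everywhere, with strict inequality on a set of positive measure. Tonelli's theorem and Fatou's lemma give
$$E(A)\ge\int_{\mathbb R} E(A_t)\,dt>s\,\gamma(A).$$
This proves the claim. But $E(F_1)=s\,\gamma(F_1)$, a contradiction. □

## 6. Example

We show that Theorem 5.2 can fail when $\gamma(F_1)=\infty$. Take $F_1=\mathbb R^3$, $T=I$, $\rho\equiv1$ and $Sf=f_3$. Let $w(t)=c\,(1+t^2)^{-5/2}$, with $c$ the normalizing constant. This is the weight (8.2) of TWW, and it has $\gamma(F_1)=\infty$. Use the adaptive information
$$y_1=f_1,\qquad y_2=f_3-\frac{f_2}{\sqrt{1+y_1^2}}.$$

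The kernel of $N_y$ is spanned by $\big(0,\sqrt{1+y_1^2},\,1\big)$, on which $S$ is nonzero. By Theorem 3.1, $r^{avg}(N_y)=\infty$ for every $y$.

On the other hand, the algorithm $\phi(y)=y_2$ satisfies
$$e^{avg}(\phi,N)^2=c\int_{\mathbb R^3}\frac{f_2^2\,df}{(1+f_1^2)(1+|f|^2)^{5/2}}
=c\int_{\mathbb R}\frac{df_1}{(1+f_1^2)^{3/2}}\int_{\mathbb R^2}\frac{h_1^2\,dh}{(1+|h|^2)^{5/2}}<\infty,$$
where we substituted $(f_2,f_3)=\sqrt{1+f_1^2}\;h$. Thus $N$ is better than every $N_y$. This is consistent with Theorem 5.1, because $q=0$ is not attained, and with Corollary 5.1, because $N^{opt}$ has radius zero.
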